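\documentclass{article}
\usepackage[letterpaper,top=2cm,bottom=2cm,left=3cm,right=3cm]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{natbib}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newcommand{\bg}{\boldsymbol{g}}
\newcommand{\bx}{\boldsymbol{x}}
\newcommand{\by}{\boldsymbol{y}}
\newcommand{\bu}{\boldsymbol{u}}
\newcommand{\bv}{\boldsymbol{v}}
\newcommand{\bP}{\boldsymbol{P}}
\newcommand{\bQ}{\boldsymbol{Q}}
\newcommand{\bzero}{\boldsymbol{0}}
\newcommand{\btheta}{\boldsymbol{\theta}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\inn}[2]{\left\langle #1,\,#2\right\rangle}
\newcommand{\norm}[1]{\left\|#1\right\|}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
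\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{assumption}{Assumption}

\title{Schedule Roughness Governs the Rate of Dual Averaging\\ for Nonconvex Smooth Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Stochastic Dual Averaging (SDA) with step sizes $1/(L+\sigma\sqrt t)$ is known to match the rate of SGD on smooth non-convex objectives. The guarantee of SGD depends only on the order of its step sizes. We show that this is false for SDA, even with exact gradients and deterministic non-increasing schedules.
For such a schedule with $\eta_t\sim ct^{-a}$, $1/2\le a<1$, we define a roughness $r_*$ through the mean squares of its locally averaged decay exponent. Whenever these mean squares have finite limits, the worst-case exponent of the average squared gradient, over all smooth objectives that are bounded below, is exactly $a-2+\max\{1,r_*\}$.
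For piecewise constant versions of the tuned schedule, we determine up to a constant factor how long a step size may be held. In particular, step decay can make the gradients tend to infinity, and so can replacing $\sqrt t$ by $\lfloor\sqrt t\rfloor$ when $\sigma/L$ is small.
Finally, the fastest gradient growth among non-increasing schedules of order $t^{-1/2}$ is $\exp(\Theta(t^{1/6}))$.
Each lower bound holds at every iterate on one fixed function of two variables, constructed for the given schedule.
\end{abstract}

\section{Introduction}
\label{sec:intro}

Stochastic Gradient Descent (SGD) and Stochastic Dual Averaging (SDA) use their step sizes in different ways. Starting from the origin, with stochastic gradients $\bg_i$, they produce
\[
\bx^{\mathrm{SGD}}_{t+1}=-\sum_{i=1}^t\eta_i\bg_i,\qquad
\bx^{\mathrm{SDA}}_{t+1}=-\eta_t\sum_{i=1}^t\bg_i~.
\]
Lowering the step size slows SGD down. In SDA it also pulls the iterate toward the origin, and on a non-convex landscape this pull may point uphill.

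\citet{LiuSKO25} proved that the pull is harmless for a tuned schedule. On $L$-smooth objectives with noise level $\sigma$, step sizes such as $\eta_t=1/(L+\sigma\sqrt t)$ give an average squared gradient of order $\log T/\sqrt T$, as for SGD. Their argument needs the inequality
\begin{equation}\label{eq:offset}
\gamma_{t-1}-\gamma_t\ge\gamma_t^2\eta_t,\qquad\text{where }\gamma_t:=1/\eta_t-1/\eta_{t-1}~.
\end{equation}
This is a condition on the second differences of the schedule. It fails as soon as the step size is held constant for a while and then lowered. Nothing like it is needed for SGD, or for SDA on convex problems, where any non-increasing schedule of order $1/\sqrt t$ will do. It is therefore natural to ask whether the non-convex guarantee extends to all such schedules and, if not, where it stops.

\paragraph{Our contribution.}
We show that it does not extend, and we identify the property of the schedule that sets the rate. All schedules below are deterministic and non-increasing. We summarize the case $\eta_t\asymp t^{-1/2}$. The theorems cover $\eta_t\asymp t^{-a}$ for $1/2\le a<1$, so they also show that the Robbins--Monro conditions do not suffice for SDA.
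\begin{itemize}
\item \emph{The exact exponent.} The local decay exponent $-t\dot\eta_t/\eta_t$ of a schedule $\eta_t\sim c/\sqrt t$ has mean $1/2$. What matters is its root mean square $r_*$, taken after a local averaging. When the defining limits exist and are finite, the worst-case exponent of $T$ over all smooth objectives that are bounded below is $\max\{-1/2,\ r_*-3/2\}$ (Theorem~\ref{thm:exponent}). So SDA keeps the exponent of SGD up to $r_*=1$, is polynomially slower beyond it, and can diverge for $r_*>3/2$. All three regimes occur for schedules asymptotic to the tuned one.
\item \emph{How long a step size may be held.} Suppose the tuned schedule is refreshed only occasionally. Holding each value $\eta$ for a small multiple of $1/(L\eta)$ iterations preserves the rate, while a large multiple allows divergence (Theorem~\ref{thm:stairs}). Step decay is on the wrong side of this threshold. So is $1/(L+\sigma\lfloor\sqrt t\rfloor)$ when $\sigma/L$ is small.
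\item \emph{The worst schedule.} Expected squared gradients never grow faster than $\exp(\cO(t^{1/6}))$, and the schedule $1/(L+\sigma\lfloor t^{1/6}\rfloor^3)$ attains $\exp(\Omega(t^{1/6}))$ (Theorem~\ref{thm:extremal}).
\end{itemize}
The upper bounds allow noise under the strong growth condition, in any dimension. The lower bounds use exact gradients in the plane. They hold at every iterate, so returning the best iterate does not help.

\paragraph{Organization of the paper.}
After discussing earlier work in Section~\ref{sec:related}, we list our assumptions in Section~\ref{sec:setup}. Section~\ref{sec:upper} defines roughness and gives the upper bound, which Section~\ref{sec:lower} matches. Section~\ref{sec:stairs} treats piecewise constant schedules. Complete proofs are in the Appendix.

\section{Related work}
\label{sec:related}

Dual averaging is due to \citet{Nesterov09}, and its stochastic composite form to \citet{Xiao10}. In online convex optimization it is regarded as the safer way to use decreasing step sizes, because mirror descent can suffer linear regret in settings where dual averaging does not \citep{OrabonaP18,FangHPF20}. Our results show the opposite ordering for non-convex stationarity.

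On non-convex problems, \citet{JelassiD20} observed that SDA is SGD on the functions $f+\frac{\gamma_t}{2}\norm{\cdot}^2$, and analyzed a reweighted variant with bounded iterates. \citet{LiuWYSJ22} treated a constant step size. The closest work to ours is \citet{LiuSKO25}, whose Theorems 4.3 and 5.4 give bounds in expectation and in high probability for schedules satisfying \eqref{eq:offset}. That paper contains no lower bounds.

The failures of dual averaging that we know of come from constraints or proximal terms. \citet{BaiWL19} gave a cycling example for a lazy proximal gradient method. \citet{AnagnostidesPPS26} showed that continuous-time Follow-the-Regularized-Leader with a fixed regularizer can keep a positive stationarity gap on a compact domain. Without the proximal term or the constraints, these two methods reduce to gradient descent and gradient flow. Our examples are unconstrained, and the failure is caused by the schedule alone.

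Time-varying regularization has also been studied directly. \citet{CominettiPS08} showed that, for monotone operators, a vanishing Tikhonov parameter of unbounded variation can prevent convergence to the least-norm solution, although this cannot happen for gradients of convex functions. \citet{XieXZSS23} pointed out that a changing ratio of weight decay to step size moves the stationary points of the regularized loss. The mechanism of our examples resembles the ratchet effect in physics, in which an oscillating force drives a particle up an asymmetric potential \citep{Reimann02}.

We borrow two tools. The upper bound adapts the Riccati technique of oscillation theory, and the threshold $r_*=1$ corresponds to the constant $1/4$ in the criteria of Kneser and \citet{Hille48}. The lower bound prescribes a trajectory and then interpolates a function through it, as \citet{DroriS20} did for SGD. For the interpolation we use the convex envelope formula of \citet{AzagraLM18}.

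\section{Problem Set-up}
\label{sec:setup}

We minimize $f\colon\R^d\to\R$ without constraints, using the SDA iteration
\begin{equation}\label{eq:sda}
\bx_1=\btheta_0=\bzero,\qquad\btheta_t=\btheta_{t-1}+\bg_t,\qquad\bx_{t+1}=-\eta_t\btheta_t~.
\end{equation}
Norms are Euclidean, and $\E_t$ is the expectation given $\bg_1,\dots,\bg_{t-1}$.

\begin{assumption}[$L$-smoothness]\label{as:smooth}
The gradient of $f$ is $L$-Lipschitz, where $L>0$.
\end{assumption}

\begin{assumption}[Lower boundedness]\label{as:bounded}
$f^*:=\inf f>-\infty$.
\end{assumption}

\begin{assumption}[Unbiased oracle with strong growth]\label{as:noise}
For some $\rho,\sigma\ge0$ and all $t$,
\[
\E_t[\bg_t]=\nabla f(\bx_t),\qquad
\E_t\norm{\bg_t-\nabla f(\bx_t)}^2\le\rho\norm{\nabla f(\bx_t)}^2+\sigma^2~.
\]
\end{assumption}

This is the setting of \citet{LiuSKO25}, except that they state smoothness as a one-sided inequality. Our hard functions satisfy both versions, and exact gradients satisfy Assumption~\ref{as:noise} for all $\rho$ and $\sigma$.

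\begin{assumption}[Schedule]\label{as:schedule}
The step sizes are deterministic, positive and non-increasing. There are $a\in[1/2,1)$, $c\in(0,\infty)$ and $K\in[1,\infty)$ such that
\[
\limsup_{t\to\infty}t^a\eta_t=c,\qquad\liminf_{t\to\infty}t^a\eta_t=c/K~.
\]
\end{assumption}

Thus $K=1$ means $\eta_t\sim ct^{-a}$. Our performance measure and our benchmark are
\[
\G_T:=\frac1T\sum_{t=1}^T\E\norm{\nabla f(\bx_t)}^2,\qquad
\cR_T:=T^{a-1}\Big(1+\sigma^2\sum_{t=1}^Tt^{-2a}\Big)~.
\]
Under Assumptions~\ref{as:smooth}--\ref{as:schedule}, the usual descent argument gives $\G_T=\cO(\cR_T)$ for SGD \citep{GhadimiL13,BottouCN18}. Unless stated otherwise, asymptotic notation refers to the time index, and its constants may depend on the problem and on the schedule.

By a \emph{planar $(L,\Delta)$-instance} we mean an $L$-smooth function $f\colon\R^2\to\R$ with $f(\bzero)-f^*=\Delta$, together with the exact oracle $\bg_t=\nabla f(\bx_t)$.

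\section{Bounds in expectation for rough schedules}
\label{sec:upper}

A calculation in continuous time suggests what to measure. Let $\dot\btheta=\nabla f(\bx)$ and $\bx=-\eta\btheta$, and put $\by=\sqrt\eta\,\btheta$. Then
\begin{equation}\label{eq:energy}
\frac{d}{dt}f(\bx)=\frac14\Big(\frac{\dot\eta}{\eta}\Big)^2\norm{\by}^2-\norm{\dot\by}^2~.
\end{equation}
The schedule raises $f$ in proportion to the \emph{square} of its decay rate, so the same total decay does more harm when it comes in bursts. If $\norm{\by}^2$ grows like $t^r$, the last term is at least about $\frac{r^2}{4t^2}\norm{\by}^2$. For $r>1$, we therefore expect such growth to be possible with $f$ bounded below only if the mean square of $t\dot\eta/\eta$ is at least $r^2$.

\paragraph{Main Challenges.}
Identity \eqref{eq:energy} does not see smoothness. The gradient of an $L$-smooth function needs about $1/(L\eta_t)$ iterations to change appreciably, and it cannot follow faster fluctuations of the schedule. A sharp statement must discard these fluctuations. Moreover, the hypothesis will hold only on average, so the potential function has to account for the timing of the bursts.

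\paragraph{The Roughness of a Schedule.}
Fix a scale $h>0$. We average the schedule over about $ht^a$ iterations by setting $\eta_0=b_0=\eta_1$ and, for $t\ge1$,
\begin{equation}\label{eq:filter}
\omega_t:=\frac1{1+ht^a},\qquad
b_t:=(1-\omega_t)b_{t-1}+\omega_t\eta_{t-1},\qquad
\lambda_t:=1-\frac{b_t}{b_{t-1}}~.
\end{equation}
The number $t\lambda_t$ is the local decay exponent of the averaged schedule. The \emph{upper and lower roughness at scale $h$} are
\[
r_h^+:=\limsup_{T\to\infty}\Big(\frac1T\sum_{t=1}^T(t\lambda_t)^2\Big)^{1/2},\qquad
r_h^-:=\liminf_{T\to\infty}\Big(\frac1T\sum_{t=1}^T(t\lambda_t)^2\Big)^{1/2}~.
\]
We write $r_h$ when they agree. For example, if $\sigma>0$, the tuned schedule
\[
\eta^\circ_t:=\frac1{L+\sigma t^a}
\]
has $t\lambda_t\to a$ by Lemma~\ref{lem:schedule}, so $r_h=a$ at every scale.

\begin{theorem}\label{thm:upper}
Let Assumptions~\ref{as:smooth}--\ref{as:schedule} hold. Let $h>0$ and $r\ge1$ satisfy
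\[
Lch\le1/2,\qquad(1+3Lch)\,r_h^+<r,
\]
and suppose that $r<2$ or $r_h^-=r_h^+$. Then SDA satisfies $\G_T=\cO(\cR_T)$ if $r=1$, and $\G_T=\cO(T^{a+r-2})$ if $r>1$.
\end{theorem}

\begin{proof}[Proof sketch]
We apply the descent lemma at the auxiliary points $\bu_t=-b_{t-1}\btheta_{t-1}$. This gives a discrete form of \eqref{eq:energy} with decay rate $\lambda_t$ and a relative error of order $Lch$. We then add a term $w_{t-1}b_{t-1}\norm{\btheta_{t-1}}^2$ to the potential. The weight $w_t$ solves a discrete Riccati inequality: it is spent during bursts of decay and recovers between them. Up to noise, the potential grows by a factor of at most $1+(r-1)/t$ per step. See Appendix~\ref{app:upper}.
\end{proof}

\begin{remark}[Comparison with \citet{LiuSKO25}]
For the tuned schedule, a small $h$ allows $r=1$. With $a=1/2$ this recovers the order $\log T/\sqrt T$ of their Theorem 4.3, although not its explicit constants. Theorem~\ref{thm:upper} replaces \eqref{eq:offset} by an average condition on first differences, and it allows $\gamma_t$ to vanish at almost every iteration.
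\end{remark}

\section{Lower bounds and the exact exponent}
\label{sec:lower}

The next theorem is a converse to the reasoning after \eqref{eq:energy}. It takes a target growth rate $\mu_t$ for $\norm{\by}^2$, and realizes it whenever $\lambda_t^2$ exceeds $K\mu_t^2$ on weighted average.

\begin{theorem}\label{thm:lower}
Let Assumption~\ref{as:schedule} hold, and let $h>0$ and $\nu\in(0,1]$. Let $\mu_t=rt^{\zeta-1}$, where $r>0$, $0\le\zeta<1-a$, and $t\mu_t\ge a+\nu$ for all large $t$. Define
\[
\Gamma_t:=\exp\Big(\sum_{s<t}\mu_s\Big),\qquad\Sigma_T:=\sum_{t=1}^T\Gamma_t\mu_t^2~.
\]
Suppose that $\Sigma_T$ is bounded, or that
\begin{equation}\label{eq:ratio}
\liminf_{T\to\infty}\frac1{\Sigma_T}\sum_{t=1}^T\Gamma_t\lambda_t^2\ge(1+\nu)K~.
\end{equation}
There is a constant $C_0$, depending only on $(a,K,\nu)$, with the following property. For all $L\ge C_0/(ch)$ and $\Delta>0$, there are a planar $(L,\Delta)$-instance and $c_0>0$ such that
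\[
\norm{\nabla f(\bx_t)}^2\ge c_0\,t^a\mu_t^2\,\Gamma_t\qquad\text{for all }t\ge1~.
\]
For $\zeta=0$, the right-hand side is of order $t^{a+r-2}$.
\end{theorem}

\begin{proof}[Proof sketch]
We identify the plane with $\mathbb C$ and, after an initial phase, prescribe
\[
\bg_t=(1+i\varepsilon)\frac{\lambda_t+\mu_t}2\,\btheta_{t-1}~.
\]
While the schedule is flat, the iterate moves outward down a gentle slope. When the step size drops, the iterate is pulled inward up a steep one. Condition \eqref{eq:ratio} makes the climbs pay for the descents, so the values stay bounded below. The rotation by $\varepsilon$ keeps the inward and outward paths apart, and this allows a smooth interpolation. See Appendix~\ref{app:lower}.
\end{proof}

For a given schedule, let $\mathsf e_L$ be the supremum of $\limsup_T\log\G_T/\log T$ over all dimensions, objectives and oracles satisfying Assumptions~\ref{as:smooth}--\ref{as:noise} with smoothness constant $L$.

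\begin{theorem}\label{thm:exponent}
Let Assumption~\ref{as:schedule} hold with $K=1$, and suppose that $r_h^-=r_h^+<\infty$ for every $h>0$. Put $r_*:=\sup_{h>0}r_h\in[0,\infty]$. Then
\[
\sup_{L>0}\mathsf e_L=a-2+\max\{1,r_*\}~.
\]
If $r_h$ does not depend on $h$, then $\mathsf e_L$ has this value for every $L>0$.
\end{theorem}

Every exponent above that of SGD occurs. For a real $m\ge1$, let $\varsigma_m$ be the continuous function with $\varsigma_m(j^3)=j^3$ for $j\in\mathbb N$ that is constant on the first fraction $1-1/m$ of each interval $[j^3,(j+1)^3]$ and has slope $m$ on the rest. It is a clock that pauses and then catches up.

\begin{corollary}\label{cor:clock}
Let $L,\sigma>0$ and $\eta_t=1/\big(L+\sigma\sqrt{\varsigma_m(t)}\big)$, so that $\eta_t=(1+\cO(t^{-1/3}))/(L+\sigma\sqrt t)$. Then $r_h=\sqrt m/2$ for all $h$, and
\[
\mathsf e_L=\max\Big\{-\frac12,\ \frac{\sqrt m-3}2\Big\}~.
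\]
For $m<4$, Assumptions~\ref{as:smooth}--\ref{as:noise} imply $\G_T=\cO(\log T/\sqrt T)$. For $m>9$ and every $\Delta>0$, there is a planar $(L,\Delta)$-instance with $\norm{\nabla f(\bx_t)}\to\infty$.
\end{corollary}

\section{Piecewise Constant Step Sizes}
\label{sec:stairs}

Step sizes are often updated only from time to time. Fix $L,\sigma>0$, $a\in[1/2,1)$, and integers $1=t_1<t_2<\cdots$ with $t_{j+1}/t_j$ bounded. We consider the \emph{staircase}
\begin{equation}\label{eq:stairs}
\eta_t=\frac1{L+\sigma t_j^a}\quad\text{for }t_j\le t<t_{j+1},\qquad
\tau_j:=L\eta_{t_j}(t_{j+1}-t_j)~.
\end{equation}
It satisfies Assumption~\ref{as:schedule} with $K=\limsup_j(t_{j+1}/t_j)^a$ and $c=K/\sigma$, and all its step sizes are below $1/L$. The number $\tau_j$ is the length of a stair in units of $1/(L\eta)$.

\begin{theorem}\label{thm:stairs}
Consider SDA with the staircase \eqref{eq:stairs}.
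\begin{enumerate}
\item[(i)] Suppose $\limsup_j\tau_j\le\tau$, where $\tau>0$ and $a(1+\sqrt{3\tau})^2<1$. Then $\G_T=\cO(\cR_T)$ under Assumptions~\ref{as:smooth}--\ref{as:noise}. For $a=1/2$, one can take $\tau=1/20$.
\item[(ii)] For each $k>0$ there is $C_1=C_1(a,K,k)$ with the following property. If $\liminf_j\tau_j\ge C_1$, then for every $\Delta>0$ there are a planar $(L,\Delta)$-instance and $c_0>0$ such that $\norm{\nabla f(\bx_t)}^2\ge c_0t^k$ for all $t\ge1$.
\end{enumerate}
\end{theorem}

\begin{proof}[Proof sketch]
We take $h$ of order $1/(Lc)$. Short stairs are erased by the averaging \eqref{eq:filter}, and Theorem~\ref{thm:upper} applies with $r=1$. For long stairs, the drops contribute at least a constant times $\tau_j$ to the local mean of $(t\lambda_t)^2$, which gives \eqref{eq:ratio}. See Appendix~\ref{app:stairs}.
\end{proof}

Here are three cases with $a=1/2$.
\begin{itemize}
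\item Refreshing the step size once per epoch of fixed length gives $\tau_j\to0$, and the rate is preserved.
\item Step decay, with $t_j=4^{j-1}$, gives $\tau_j\to\infty$. For all $L$ and $\sigma$, the gradients can outgrow any prescribed power of $t$.
\item The rounded schedule $1/(L+\sigma\lfloor\sqrt t\rfloor)$ gives $\tau_j\to2L/\sigma$. It preserves the rate if $\sigma\ge40L$, and it can diverge if $\sigma/L$ is below an absolute constant.
\end{itemize}

Longer stairs end in larger drops, but there are fewer of them. The worst balance gives a cube root in the exponent.

\begin{theorem}\label{thm:extremal}
Under Assumptions~\ref{as:smooth}--\ref{as:schedule}, SDA satisfies
\[
\E\norm{\nabla f(\bx_t)}^2\le\exp\big(\cO(t^{(1-a)/3})\big)~.
\]
Conversely, let $L,\sigma,\Delta>0$ and take the staircase \eqref{eq:stairs} with $t_j=\lceil j^{3/(1-a)}\rceil$, for which $\eta_t\sim\eta_t^\circ$. There are a planar $(L,\Delta)$-instance and $c_0,c_1>0$ such that
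\[
\norm{\nabla f(\bx_t)}^2\ge c_0\exp\big(c_1t^{(1-a)/3}\big)\qquad\text{for all }t\ge1~.
\]
\end{theorem}

\begin{proof}[Proof sketch]
Consider the potential $f(\bx_t)-f^*+t^{-2\zeta}\norm{\bx_t}^2$. Up to time $T$, the drops raise its logarithm by $\cO(T^\zeta)$, and the gradient steps raise it by $\cO(T^{1-a-2\zeta})$. These balance at $\zeta=(1-a)/3$. The converse is Theorem~\ref{thm:lower} with the same $\zeta$. See Appendix~\ref{app:stairs}.
\end{proof}

\section{Conclusion, Limitations and Future Work}

On smooth non-convex problems, SDA matches SGD only for sufficiently regular schedules. Monotonicity and the right asymptotics do not ensure convergence. The relevant quantity is the mean square of the decay exponent, measured at the time scale $1/(L\eta_t)$.

\paragraph{Limitations and Future Work.}
The exact formula of Theorem~\ref{thm:exponent} needs $K=1$ and convergent mean squares. For other schedules, our upper and lower bounds need not meet. The two constants in Theorem~\ref{thm:stairs} differ, and the critical value of $\tau_j$ remains to be found. Our rates are asymptotic, with constants that depend on the schedule. Finally, each hard function is built for a given schedule and for exact gradients. This settles the worst case under Assumption~\ref{as:noise}, but we do not show that the divergence persists under non-degenerate noise.

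\begin{thebibliography}{99}
\small
\bibitem[Anagnostides et~al.(2026)]{AnagnostidesPPS26}
I.~Anagnostides, I.~Panageas, N.~Patris, and T.~Sandholm. Follow the regularized leader does not converge in constrained optimization. arXiv:2610.35004, 2026.
\bibitem[Azagra et~al.(2018)]{AzagraLM18}
D.~Azagra, E.~Le~Gruyer, and C.~Mudarra. Explicit formulas for $C^{1,1}$ and $C^{1,\omega}_{\mathrm{conv}}$ extensions of 1-jets in Hilbert and superreflexive spaces. \emph{Journal of Functional Analysis}, 274, 2018.
\bibitem[Bai et~al.(2019)]{BaiWL19}
Y.~Bai, Y.-X.~Wang, and E.~Liberty. ProxQuant: Quantized neural networks via proximal operators. In \emph{ICLR}, 2019.
\bibitem[Bottou et~al.(2018)]{BottouCN18}
L.~Bottou, F.~E.~Curtis, and J.~Nocedal. Optimization methods for large-scale machine learning. \emph{SIAM Review}, 60, 2018.
\bibitem[Cominetti et~al.(2008)]{CominettiPS08}
R.~Cominetti, J.~Peypouquet, and S.~Sorin. Strong asymptotic convergence of evolution equations governed by maximal monotone operators with Tikhonov regularization. \emph{Journal of Differential Equations}, 245, 2008.
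\bibitem[Drori and Shamir(2020)]{DroriS20}
Y.~Drori and O.~Shamir. The complexity of finding stationary points with stochastic gradient descent. In \emph{ICML}, 2020.
\bibitem[Fang et~al.(2020)]{FangHPF20}
H.~Fang, N.~Harvey, V.~Portella, and M.~Friedlander. Online mirror descent and dual averaging: Keeping pace in the dynamic case. In \emph{ICML}, 2020.
\bibitem[Ghadimi and Lan(2013)]{GhadimiL13}
S.~Ghadimi and G.~Lan. Stochastic first- and zeroth-order methods for nonconvex stochastic programming. \emph{SIAM Journal on Optimization}, 23, 2013.
\bibitem[Hille(1948)]{Hille48}
E.~Hille. Non-oscillation theorems. \emph{Transactions of the American Mathematical Society}, 64, 1948.
\bibitem[Jelassi and Defazio(2020)]{JelassiD20}
S.~Jelassi and A.~Defazio. Dual averaging is surprisingly effective for deep learning optimization. arXiv:2010.10502, 2020.
\bibitem[Liu et~al.(2022)]{LiuWYSJ22}
C.~Liu, X.~Wu, X.~Yi, Y.~Shi, and K.~H.~Johansson. Rate analysis of dual averaging for nonconvex distributed optimization. arXiv:2211.06914, 2022.
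\bibitem[Liu et~al.(2025)]{LiuSKO25}
T.~Liu, E.~M.~Saad, W.~Kot{\l}owski, and F.~Orabona. Dual averaging converges for nonconvex smooth stochastic optimization. arXiv:2505.21394, 2025.
\bibitem[Nesterov(2009)]{Nesterov09}
Y.~Nesterov. Primal-dual subgradient methods for convex problems. \emph{Mathematical Programming}, 120, 2009.
\bibitem[Orabona and P\'al(2018)]{OrabonaP18}
F.~Orabona and D.~P\'al. Scale-free online learning. \emph{Theoretical Computer Science}, 716, 2018.
\bibitem[Reimann(2002)]{Reimann02}
P.~Reimann. Brownian motors: Noisy transport far from equilibrium. \emph{Physics Reports}, 361, 2002.
\bibitem[Xiao(2010)]{Xiao10}
L.~Xiao. Dual averaging methods for regularized stochastic learning and online optimization. \emph{Journal of Machine Learning Research}, 11, 2010.
\bibitem[Xie et~al.(2023)]{XieXZSS23}
Z.~Xie, Z.~Xu, J.~Zhang, I.~Sato, and M.~Sugiyama. On the overlooked pitfalls of weight decay and how to mitigate them: A gradient-norm perspective. In \emph{NeurIPS}, 2023.
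\end{thebibliography}

\appendix
\section{Appendix}

Throughout the Appendix we use the notation
\[
\delta_t:=1-\frac{\eta_t}{\eta_{t-1}},\qquad
D_t:=1-\frac{\eta_{t-1}}{b_{t-1}},\qquad
z_t:=b_t-\eta_t,\qquad
Y_t:=b_{t-1}\norm{\btheta_{t-1}}^2~.
\]
Lemma~\ref{lem:schedule} collects the elementary properties of the first three sequences. In particular, $0\le D_t<1$ and $\lambda_t=\omega_tD_t$.

\subsection{Missing Proofs in Section~\ref{sec:upper}}
\label{app:upper}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Assume $f^*=0$, and put $\epsilon=Lch$ and $\Lambda=(1+3\epsilon)^2$. We may assume that
\begin{equation}\label{eq:window}
\Lambda(r_h^+)^2<r^2<4+\Lambda(r_h^-)^2~.
\end{equation}
This is automatic if $r<2$. Otherwise $r_h^-=r_h^+$, and we can decrease $r$, keeping $r>1$, until \eqref{eq:window} holds. Doing so only strengthens the conclusion. By induction, $\btheta_t$ has a finite second moment for each $t$, so all expectations below are finite.

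\paragraph{Descent at the auxiliary points.}
Let $\bu_t=-b_{t-1}\btheta_{t-1}$. Then $\bx_t=(1-D_t)\bu_t$ and $\bu_{t+1}=(1-\lambda_t)\bu_t-b_t\bg_t$. For a fixed $t$, write
\[
\bP=\sqrt{b_t}\,\nabla f(\bx_t),\qquad\bQ=\lambda_t\bu_t/\sqrt{b_t},\qquad\bv=\bP+\bQ/2~.
\]
We have $\E_t[\bu_{t+1}-\bu_t]=-\sqrt{b_t}(\bP+\bQ)$ and $\norm{\bQ}^2=\lambda_t^2Y_t/(1-\lambda_t)$. By smoothness,
\[
\sqrt{b_t}\norm{\nabla f(\bu_t)-\nabla f(\bx_t)}\le\sqrt{b_t}\,LD_t\norm{\bu_t}=\frac{Lb_t}{\omega_t}\norm{\bQ}\le(\epsilon+o(1))\norm{\bQ}~.
\]
All $o(1)$ terms in this proof are deterministic. The descent lemma gives
\begin{align*}
\E_tf(\bu_{t+1})-f(\bu_t)\le{}&-\inn{\bP}{\bP+\bQ}+(\epsilon+o(1))\norm{\bQ}\norm{\bP+\bQ}\\
&+\frac{Lb_t}2\big(\norm{\bP+\bQ}^2+\rho\norm{\bP}^2\big)+\frac L2b_t^2\sigma^2~.
\end{align*}
Here $\inn{\bP}{\bP+\bQ}=\norm{\bv}^2-\frac14\norm{\bQ}^2$ and $\norm{\bQ}\norm{\bP+\bQ}\le\norm{\bv}^2+\frac34\norm{\bQ}^2$. Also, both $\norm{\bP}^2$ and $\norm{\bP+\bQ}^2$ are at most $2\norm{\bv}^2+\frac12\norm{\bQ}^2$. So the right-hand side is at most
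\[
-(1-\epsilon-o(1))\norm{\bv}^2+\tfrac14(1+3\epsilon+o(1))\norm{\bQ}^2+\cO(\sigma^2t^{-2a})~.
\]
Since $0<\epsilon\le1/2$, we can fix $N$ with $1/(1-\epsilon)<N<1+3\epsilon$. Then $N(1-\epsilon)>1$ and $N(1+3\epsilon)<\Lambda$, and the slack in these inequalities absorbs a small multiple of $\norm{\bP}^2$. With $V_t:=\Lambda\lambda_t^2/4$, there is therefore $\beta>0$ such that, for all large $t$,
\begin{equation}\label{eq:descent}
N\big(\E_tf(\bu_{t+1})-f(\bu_t)\big)\le-\norm{\bv}^2+V_tY_t-2\beta\norm{\bP}^2+\cO(\sigma^2t^{-2a})~.
\end{equation}
Next, we expand $Y_{t+1}=b_t\norm{\btheta_{t-1}+\bg_t}^2$ and use $\sqrt{b_t}\inn{\btheta_{t-1}}{\bQ}=-\lambda_tY_t$. This yields
\begin{equation}\label{eq:Y}
\E_tY_{t+1}-Y_t=2\sqrt{b_t}\inn{\btheta_{t-1}}{\bv}+b_t\E_t\norm{\bg_t}^2
\le2\sqrt{Y_t}\norm{\bv}+(1+\rho)\norm{\bP}^2+b_t\sigma^2~.
\end{equation}

\paragraph{The Riccati inequality.}
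Define
\[
k=\frac r2,\qquad\phi_t=k^2-\frac1t\sum_{s=1}^ts^2V_s,\qquad w_t=\frac{k+\phi_t}t~.
\]
By \eqref{eq:window}, $\phi_t$ eventually lies in a compact subset of $(0,1)$. From the definitions,
\[
\phi_t-\phi_{t-1}=\frac{k^2-\phi_{t-1}}t-tV_t,\qquad
w_t-w_{t-1}=\frac{\phi_t-\phi_{t-1}-w_{t-1}}t~.
\]
In particular, $\phi_t\le\phi_{t-1}+k^2/t$ for large $t$. Writing $\phi=\phi_{t-1}$, we obtain for large $t$
\begin{align}
V_t+w_t-w_{t-1}+w_t^2
&\le\frac{k^2-\phi+(k+\phi)^2+\cO(1/t)}{t^2}-\frac{w_{t-1}}t\nonumber\\
&=\frac{2k(k+\phi)-\phi(1-\phi)+\cO(1/t)}{t^2}-\frac{w_{t-1}}t
\le\frac{r-1}t\,w_{t-1}~.\label{eq:riccati}
\end{align}

\paragraph{The potential.}
Let $\Phi_t=Nf(\bu_t)+w_{t-1}Y_t$. Add $w_t$ times \eqref{eq:Y} to \eqref{eq:descent}, and use $2w_t\sqrt{Y_t}\norm{\bv}-\norm{\bv}^2\le w_t^2Y_t$. Since $w_t=\cO(1/t)$, inequality \eqref{eq:riccati} gives, for all large $t$,
\[
\E\Phi_{t+1}\le\Big(1+\frac{r-1}t\Big)\E\Phi_t-\beta b_t\E\norm{\nabla f(\bx_t)}^2+\cO(\sigma^2t^{-2a})~.
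\]
Divide by $\prod_{s\le t}(1+(r-1)/s)\asymp t^{r-1}$ and sum over $t$. As $\Phi_t\ge0$ for large $t$,
\[
\sum_{t=1}^Tt^{1-r-a}\,\E\norm{\nabla f(\bx_t)}^2=\cO\Big(1+\sigma^2\sum_{t=1}^Tt^{1-r-2a}\Big)~.
\]
The left-hand side is at least $T^{2-r-a}\G_T$. For $r=1$ this is the claim. For $r>1$ the right-hand side is bounded, and the claim follows as well.
\end{proof}

\subsection{Missing Proofs in Section~\ref{sec:lower}}
\label{app:lower}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Identify $\R^2$ with $\mathbb C$, so that $\inn{\bx}{\by}=\re(\bar\bx\by)$. We construct gradients $\bg_t$, the points $\bx_t$ that they generate through \eqref{eq:sda}, and values $F_t$. We then apply Lemma~\ref{lem:extension}.

The symbols $\lesssim$ and $\gtrsim$ hide constants that depend only on $(a,K,\nu)$. The construction uses an integer $J\ge2$ and a number $\varepsilon\in(0,1)$, which will be fixed in terms of $(a,K,\nu)$ alone. It also uses a large integer $n$, which may depend on everything. By Lemma~\ref{lem:schedule}, we may assume that for all $t\ge n$
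\begin{equation}\label{eq:large}
\frac c{2K}\le t^a\eta_{t-1}\le t^ab_{t-1}\le2c,\qquad
\frac{a+\nu}t\le\mu_t\le\omega_t,\qquad
\frac1t\le\omega_t\le\frac14~.
\end{equation}
In particular, $\omega_t/\eta_{t-1}\le2K/(ch)$.

\paragraph{Step 1: the initial phase.}
Let $\varrho=cn^{1-a}/(8K)$. Let $\psi$ be a function whose derivative equals $2$ on $(-\infty,\varrho]$, equals $1$ on $[2\varrho,\infty)$, and is affine on $[\varrho,2\varrho]$. Put
\[
f^0(\bx)=-\psi(\re\bx)-\im\bx~.
\]
This function is $(1/\varrho)$-smooth, and $1/\varrho\le1/(ch)$ for large $n$. We mark the run of \eqref{eq:sda} on $f^0$, with exact gradients, by a superscript $0$. It satisfies
\[
(t-1)\eta_{t-1}\le\re\bx^0_t\le2(t-1)\eta_{t-1},\qquad\im\bx^0_t=(t-1)\eta_{t-1}~.
\]
Since $\max_{j\le N}j\eta_j\le2cN^{1-a}$ for large $N$, it follows that
\begin{equation}\label{eq:launch}
\norm{\bx^0_s}\le5cn^{1-a}\quad(s\le n),\qquad
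\re\bx^0_t\ge\frac{ct^{1-a}}{4K}\ge2\varrho\quad(t\ge n)~.
\end{equation}
It also follows that $\re\bx_t^0\le\varrho$ for $t\le\vartheta n$, where $\vartheta^{1-a}=1/(32K)$. Hence there is a number $B\in[\lfloor\vartheta n\rfloor,n]$ such that $\bg^0_t=-(1+i)$ and $\btheta^0_{t-1}=-(1+i)(t-1)-B$ for all $t\ge n$. For these $t$, let
\[
p^0_t:=\frac{\bg^0_t}{\btheta^0_{t-1}}=\frac1{t-1+B/2-iB/2}~.
\]
For large $n$ we have $B\ge4$, so $t+1\le t-1+B/2\le3t/2$. Therefore
\begin{equation}\label{eq:p0}
\frac1{3t}\le\re p^0_t\le|p_t^0|\le\frac1t,\qquad
|p^0_{t+1}-p^0_t|\le\frac1{t^2},\qquad
\sum_{t\ge n}\im p^0_t\le\sum_{t\ge n}\frac n{2(t+1)^2}\le\frac12,
\end{equation}
and $B/(3t)\le\im p_t^0/\re p_t^0\le1$.

\paragraph{Step 2: the trajectory and its growth.}
Let $n_1=Jn$. For $t\ge n$, define
\[
\chi_t=\min\{1,\max\{0,t/n_1-1\}\},\qquad
\kappa_t=\frac{\lambda_t+\mu_t}2,\qquad
p_t=(1-\chi_t)p_t^0+\chi_t(1+i\varepsilon)\kappa_t~.
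\]
Set $\bg_t=\bg^0_t$ for $t<n$ and $\bg_t=p_t\btheta_{t-1}$ for $t\ge n$. Then $(\bx_t,\bg_t)=(\bx^0_t,\bg^0_t)$ for $t\le n_1$, and
\begin{equation}\label{eq:mult}
\bx_{t+1}=(1-\delta_t)(1+p_t)\bx_t\qquad(t\ge n)~.
\end{equation}
Write $q_t=\re p_t$ and $S(s,t)=\sum_{j=s}^{t-1}q_j$. By \eqref{eq:large} and \eqref{eq:p0},
\begin{equation}\label{eq:q}
\max\Big\{\frac1{4t},\ \chi_t\kappa_t\Big\}\le q_t\le\omega_t,\qquad0\le\im p_t\le q_t~.
\end{equation}
In particular, no $\bg_t$ vanishes. We have $\big|\log|1+p_t|-q_t\big|\le|p_t|^2\le2(1/t+\kappa_t)^2$. This bound is summable, by Lemma~\ref{lem:schedule} and because $\zeta<1/2$. So, for large $n$ and all $n\le s\le t$,
\begin{equation}\label{eq:logradius}
\Big|\log\frac{\norm{\bx_t}}{\norm{\bx_s}}-S(s,t)+a\log\frac ts\Big|\le1+\log(4K)~.
\end{equation}
For $s\ge2n_1$, Lemma~\ref{lem:schedule}(iv) and \eqref{eq:large} give $S(s,t)\ge(a+\nu/2)\log(t/s)-\log(2K)$. The same bound holds for $s\ge n_1$ after subtracting $2\log2$, and for $s\ge n$ after subtracting $2\log(2J)$. With $\gamma=\nu/(2a+\nu)$, we conclude from \eqref{eq:logradius} that
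\begin{equation}\label{eq:growth}
\norm{\bx_t}\ge c_2e^{\gamma S(s,t)}\norm{\bx_s}\qquad(n\le s\le t)~.
\end{equation}
Here $c_2>0$ depends only on $(a,K,\nu,J)$, and for $s\ge n_1$ it can be taken independent of $J$. Taking $s=n_1$ and using \eqref{eq:launch}, we can thus fix $J=J(a,K,\nu)$ such that
\begin{equation}\label{eq:far}
\norm{\bx_t}\ge2\norm{\bx_s}\qquad\text{whenever }s\le n\text{ and }t\ge n_1~.
\end{equation}
Now fix $H\ge2$ with $c_2e^{\gamma H}\ge2$, and then $\varepsilon=\min\{1/H,\sqrt{\nu/10}\}$. None of the earlier constants depends on $\varepsilon$.

\paragraph{Step 3: arcs are comparable to chords.}
Let $\ell_j=(\delta_j+q_j)\norm{\bx_j}$. By \eqref{eq:mult}, $\norm{\bx_{j+1}-\bx_j}\le\sqrt2\,\ell_j$. We claim that
\begin{equation}\label{eq:chord}
\sum_{j=s}^{t-1}\ell_j\lesssim\norm{\bx_t-\bx_s}\qquad(n\le s<t)~.
\end{equation}

Suppose first that $S(s,t)\le H$. Then $\log(t/s)\le4H$ by \eqref{eq:q}. By \eqref{eq:logradius}, the norms $\norm{\bx_j}$ for $s\le j\le t$ are within constant factors of each other. The angle from $\bx_s$ to $\bx_t$ is
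\[
\varphi=\sum_{j=s}^{t-1}\arg(1+p_j)\le\sum_{j=s}^{t-1}\im p_j\le\frac12+\varepsilon H<\frac\pi2~.
\]
The term $p^0_j$ enters $p_j$ only for $j<2Jn$, where $\im p^0_j\gtrsim\re p^0_j$. Hence $\arg(1+p_j)\ge\frac12\im p_j\gtrsim q_j$, and
\[
\norm{\bx_t-\bx_s}\ge\norm{\bx_s}\sin\varphi\gtrsim\norm{\bx_s}S(s,t)~.
\]
Moreover, \eqref{eq:mult} gives
\[
\sum_{j=s}^{t-1}\delta_j\le-\sum_{j=s}^{t-1}\log(1-\delta_j)
=\log\frac{\norm{\bx_s}}{\norm{\bx_t}}+\sum_{j=s}^{t-1}\log|1+p_j|
\le\frac{\norm{\bx_t-\bx_s}}{\norm{\bx_t}}+\sqrt2\,S(s,t)~.
\]
These two bounds prove \eqref{eq:chord} in this case. They also show that $\sum_{j=s}^{t-1}\ell_j\lesssim\norm{\bx_t}$.

Suppose now that $S(s,t)>H$. Then $\norm{\bx_t}\ge2\norm{\bx_s}$ by \eqref{eq:growth}. Going backward from $t$, cut $[s,t)$ into blocks numbered $k=0,1,\dots$, on each of which the $q_j$ sum to a number in $[1,2]$, except that the earliest block may have a smaller sum. By the first case and \eqref{eq:growth}, the $\ell_j$ in block $k$ have sum $\lesssim e^{-\gamma k}\norm{\bx_t}$. The total is $\lesssim\norm{\bx_t}\le2\norm{\bx_t-\bx_s}$, which proves \eqref{eq:chord}.

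\paragraph{Step 4: the gradients vary slowly.}
Let $t\ge n$. Lemma~\ref{lem:schedule}(iii) and $|\mu_{t+1}-\mu_t|\le\mu_t/t$ give $|\kappa_{t+1}-\kappa_t|\lesssim\omega_t(\delta_t+\kappa_t)$. We have
\begin{align*}
p_{t+1}-p_t={}&(1-\chi_t)(p^0_{t+1}-p^0_t)+\chi_t(1+i\varepsilon)(\kappa_{t+1}-\kappa_t)\\
&+(\chi_{t+1}-\chi_t)\big((1+i\varepsilon)\kappa_{t+1}-p^0_{t+1}\big)~.
\end{align*}
Since $|\chi_{t+1}-\chi_t|\le2/t$ and $\kappa_{t+1},|p^0_{t+1}|\le\omega_t$, the bounds \eqref{eq:p0} and \eqref{eq:q} imply $|p_{t+1}-p_t|\lesssim\omega_t(\delta_t+q_t)$. Consequently,
\begin{equation}\label{eq:gvar}
\norm{\bg_{t+1}-\bg_t}=|p_{t+1}-p_t+p_{t+1}p_t|\,\frac{\norm{\bx_t}}{\eta_{t-1}}\lesssim\frac{\ell_t}{ch}~.
\end{equation}

\paragraph{Step 5: the values.}
Set $F_t=f^0(\bx_t)$ for $t\le n_1$, and
\begin{equation}\label{eq:F}
F_{t+1}=F_t+\inn{\bg_t}{\bx_{t+1}-\bx_t}+3\omega_tY_t(\delta_t+q_t)^2\qquad(t\ge n_1)~.
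\end{equation}
Let $R(s,t)=F_t-F_s-\inn{\bg_s}{\bx_t-\bx_s}$. We claim that, for some $M\lesssim1/(ch)$ and all $s,t$,
\begin{equation}\label{eq:whitney}
\norm{\bg_t-\bg_s}\le M\norm{\bx_t-\bx_s},\qquad|R(s,t)|\le M\norm{\bx_t-\bx_s}^2~.
\end{equation}
As $R(s,t)+R(t,s)=\inn{\bg_t-\bg_s}{\bx_t-\bx_s}$, it is enough to treat $s<t$. There are three cases.

If $t\le n_1$, the claim follows from the smoothness of $f^0$.

If $s\ge n$, we first note that $|R(j,j+1)|\lesssim\ell_j^2/(ch)$ for all $j\ge n$. For $j<n_1$ this remainder is zero, because $f^0$ is affine on $\{\re\bx\ge2\varrho\}$. For $j\ge n_1$ the bound follows from \eqref{eq:F}, \eqref{eq:large} and $Y_j=b_{j-1}\norm{\bx_j}^2/\eta_{j-1}^2$. Now
\[
R(s,t)=\sum_{j=s}^{t-1}\big(R(j,j+1)+\inn{\bg_j-\bg_s}{\bx_{j+1}-\bx_j}\big),
\]
so \eqref{eq:gvar} and \eqref{eq:chord} give both parts of \eqref{eq:whitney}.

If $s<n$ and $t>n_1$, then \eqref{eq:far} gives $\norm{\bx_s-\bx_n}+\norm{\bx_n-\bx_t}\le5\norm{\bx_t-\bx_s}$. The claim follows from the first two cases and the identity $R(s,t)=R(s,n)+R(n,t)+\inn{\bg_n-\bg_s}{\bx_t-\bx_n}$.

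\paragraph{Step 6: the values stay bounded below.}
In this step $t\to\infty$ with $n$ fixed, so $p_t=(1+i\varepsilon)\kappa_t$ and $q_t=\kappa_t$. We have
\[
Y_{t+1}/Y_t=(1-\lambda_t)|1+p_t|^2=1+\mu_t+\cO(\lambda_t^2+\mu_t^2)~.
\]
The error terms are summable, so $Y_t/\Gamma_t$ tends to a limit $Y_\infty\in(0,\infty)$. Since $a\ge1/2$, we have $\lambda_t^2\le\omega_t^2=\cO(\mu_t)$, and so $Y_{t+1}/Y_t=1+\cO(\mu_t)$.

Put $d_t=D_{t+1}-D_t$. By \eqref{eq:mult} and Lemma~\ref{lem:schedule}(iii),
\begin{align*}
\inn{\bg_t}{\bx_{t+1}-\bx_t}
&=Y_t(1-D_t)\big(\delta_t\kappa_t-(1-\delta_t)(1+\varepsilon^2)\kappa_t^2\big)\\
&\ge Y_t(1-D_t)\big(\lambda_t\kappa_t-(1+\varepsilon^2)\kappa_t^2\big)+Y_t(1-\lambda_t)\kappa_td_t~.
\end{align*}
For the first term, we use $\lambda_t\kappa_t-\kappa_t^2=\frac14(\lambda_t^2-\mu_t^2)$ and $\kappa_t^2\le\frac12(\lambda_t^2+\mu_t^2)$. For the second, $\kappa_t=\frac12(\omega_tD_t+\mu_t)$ gives
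\[
(1-\lambda_t)\kappa_td_t=\frac{\omega_t}4(D_{t+1}^2-D_t^2)+\frac{\mu_t}2d_t-\Big(\frac{\omega_t}4d_t^2+\lambda_t\kappa_td_t\Big)~.
\]
Since $|d_t|\le2(\delta_t+\kappa_t)$ and $\lambda_t\le\omega_t$, the last bracket is at most $3\omega_t(\delta_t+\kappa_t)^2$. It is therefore covered by the last term of \eqref{eq:F}, and
\begin{equation}\label{eq:gain}
\frac{F_{t+1}-F_t}{Y_t}\ge\frac{1-D_t}4\big((1-2\varepsilon^2)\lambda_t^2-(1+2\varepsilon^2)\mu_t^2\big)
+\frac{\omega_t}4(D_{t+1}^2-D_t^2)+\frac{\mu_t}2d_t~.
\end{equation}
Define $W_t=Y_{t-1}\big(\frac14\omega_{t-1}D_t^2+\frac12\mu_{t-1}D_t\big)\ge0$. Both $Y_t\omega_t$ and $Y_t\mu_t$ change by a factor $1+\cO(\mu_t)$ in one step. So $Y_t$ times the last two terms of \eqref{eq:gain} equals $W_{t+1}-W_t$, up to an error of order
\[
\mu_tY_t(\omega_tD_t^2+\mu_tD_t)=\frac{\mu_t}{\omega_t}Y_t(\lambda_t^2+\mu_t\lambda_t)=o\big(Y_t(\lambda_t^2+\mu_t^2)\big)~.
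\]
Here we used $\zeta<1-a$. As $1/K-o(1)\le1-D_t\le1$, we obtain for all large $t$
\[
(F_{t+1}-W_{t+1})-(F_t-W_t)\ge\frac{Y_\infty}4\,\Gamma_t\Big(\frac{1-3\varepsilon^2}K\lambda_t^2-(1+3\varepsilon^2)\mu_t^2\Big)~.
\]
Our choice of $\varepsilon$ ensures $(1-3\varepsilon^2)(1+\nu)>1+3\varepsilon^2$. Summing over $t$, we find $c_3>0$ such that
\begin{equation}\label{eq:Flower}
F_t\ge W_t+c_3\Sigma_{t-1}-\cO(1)~.
\end{equation}
This is immediate if $\Sigma_t$ is bounded, and it follows from \eqref{eq:ratio} otherwise.

Next, $\norm{\bg_t}^2=(1+\varepsilon^2)\kappa_t^2Y_t/b_{t-1}$. So, for large $t$,
\begin{equation}\label{eq:gsize}
\frac{\mu_t^2Y_t}{4b_{t-1}}\le\norm{\bg_t}^2\le\frac{(\lambda_t^2+\mu_t^2)Y_t}{b_{t-1}}
\le\frac{16K}{ch}W_t+\cO(t^a\mu_t^2\Gamma_t)~.
\end{equation}
Note that $1/(4\mu_t)\le t/2$. For $t-1/(4\mu_t)\le s<t$, the term $\Gamma_s\mu_s^2$ is thus within a constant factor of $\Gamma_t\mu_t^2$, whence $\Gamma_t\mu_t=\cO(\Sigma_{t-1})$. Since $t^a\mu_t\to0$, the last term of \eqref{eq:gsize} is $o(\Sigma_{t-1})$. Together with \eqref{eq:Flower}, this shows that $F_t-\norm{\bg_t}^2/(2L)$ is bounded below whenever $L\ge8K/(ch)$.

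\paragraph{Step 7: conclusion.}
Choose $C_0=C_0(a,K,\nu)$ with $C_0\ge\max\{8K,8Mch\}$, and let $L\ge C_0/(ch)$. Lemma~\ref{lem:extension} gives an $L$-smooth function $f$, bounded below, with $\nabla f(\bx_t)=\bg_t$ for all $t$. By induction, SDA with exact gradients of $f$ generates exactly the points $\bx_t$. The required lower bound holds for large $t$ by \eqref{eq:gsize}. It holds for all $t$ after decreasing $c_0$, because no $\bg_t$ vanishes.

Finally, $f(\bzero)>f^*$ since $\bg_1\ne\bzero$. For $\alpha>0$, replacing $f$ by $\alpha^2f(\cdot/\alpha)$ preserves $L$, multiplies the iterates and gradients by $\alpha$, and multiplies $f(\bzero)-f^*$ by $\alpha^2$. So we can make this gap equal to $\Delta$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:exponent}]
Fix $L$ and $r>\max\{1,r_*\}$. Theorem~\ref{thm:upper} applies for small $h$, so $\mathsf e_L\le a+r-2$. This proves the upper bound.

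For the lower bound, we use Theorem~\ref{thm:lower} with $\zeta=0$. Then $\Gamma_t$ is asymptotic to a constant times $t^r$, and the conclusion of that theorem implies $\mathsf e_L\ge a+r-2$.

If $a<r<1$, then $\Sigma_T$ is bounded. The theorem applies with $\nu=r-a$ and any $h$, hence for every $L$.

If $1<r<r_*$, choose $h$ with $r_h>r$. The sums $A_T=\sum_{t\le T}\big((t\lambda_t)^2-r_h^2\big)$ are $o(T)$. Summation by parts gives
\[
\sum_{t\le T}t^{r-2}\big((t\lambda_t)^2-r_h^2\big)=T^{r-2}A_T+\sum_{t<T}\cO(t^{r-3})A_t=o(T^{r-1})~.
\]
So the ratio in \eqref{eq:ratio} tends to $r_h^2/r^2>1$, and the theorem applies with a small $\nu$ for all $L\ge C_0/(ch)$. If $r_h$ does not depend on $h$, then neither do $\nu$ and $C_0$, and a large $h$ covers any given $L$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:clock}]
We have $\varsigma_m(t)=t-\cO(t^{2/3})$. Hence $a=1/2$, $K=1$, and
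\[
t\delta_t=\tfrac12\big(\varsigma_m(t)-\varsigma_m(t-1)\big)+o(1)~.
\]
By Lemma~\ref{lem:schedule}(v) and Lemma~\ref{lem:average}, the sequence $t\lambda_t$ is bounded. Call $t$ \emph{interior} if $\varsigma_m$ is affine on $[t-t^{3/5},t]$. The $\omega_j$ on this interval have a sum of order $t^{1/10}$. So the same lemmas show that, along interior times, $t\lambda_t$ equals half the slope of $\varsigma_m$ up to $o(1)$.

There are $\cO(T^{1/3})$ breakpoints before $T$, so interior times have density one. The slope is $m$ on a set of density $1/m$, and zero elsewhere. Thus $r_h^2=\frac1m(m/2)^2=m/4$.

The exponent now follows from Theorem~\ref{thm:exponent}. For $m<4$, use Theorem~\ref{thm:upper} with $r=1$ and a small $h$. For $m>9$, use the instance from the preceding proof with $3/2<r<\sqrt m/2$.
\end{proof}

\subsection{Missing Proofs in Section~\ref{sec:stairs}}
\label{app:stairs}

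\begin{proof}[Proof of Theorem~\ref{thm:stairs}(i)]
The stair containing $t$ has length at most $(1+o(1))\tau\sigma t^a/L$. Hence $K=1$ and $c=1/\sigma$. The derivative of $\eta^\circ_t$ in $t$ is asymptotic to $-act^{-a-1}$, so
\[
0\le t(\eta_t-\eta^\circ_t)\le a\tau/L+o(1)~.
\]
Let $b^\circ_t$ be the average \eqref{eq:filter} of $\eta_t^\circ$. The averaging is linear, so Lemma~\ref{lem:average} gives $t(b_t-b_t^\circ)\le a\tau/L+o(1)$. Lemma~\ref{lem:schedule}(v) gives $t(b^\circ_t-\eta^\circ_t)\to ach$. As $\eta_t\ge\eta^\circ_t$, we get $tz_t\le a(ch+\tau/L)+o(1)$. By Lemma~\ref{lem:schedule}(v) again,
\[
r_h^+\le a\Big(1+\frac\tau{Lch}\Big)~.
\]
Choose $h$ with $Lch=\sqrt{\tau/3}$. This is below $1/2$, because $(1+\sqrt{3\tau})^2<1/a\le2$. Then $(1+3Lch)r_h^+\le a(1+\sqrt{3\tau})^2<1$, and Theorem~\ref{thm:upper} applies with $r=1$.
\end{proof}

Both lower bounds for staircases use the next estimate. In Theorem~\ref{thm:lower} we take $\nu=1-a$ and $h=C_0/(Lc)$, so that $Lch$ depends only on $(a,K)$. Let $j(T)$ be the largest $j$ with $t_j+ht_j^a\le T$.

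\begin{lemma}\label{lem:drops}
Consider the staircase \eqref{eq:stairs}, and let $\mu_t$ be as in Theorem~\ref{thm:lower}, with $\Sigma_T\to\infty$. Suppose that $\tau_{j-1}\ge A\,(t_j\mu_{t_j})^2$ for some $A>0$ and all large $j$. Then there is $c_4=c_4(a,K)>0$ such that
\[
\liminf_{T\to\infty}\frac1{\Sigma_T}\sum_{t=1}^T\Gamma_t\lambda_t^2\ge c_4A\,\liminf_{T\to\infty}\frac{\Sigma_{t_{j(T)}}}{\Sigma_T}~.
\]
\end{lemma}

\begin{proof}
Hidden constants depend only on $(a,K)$, and $j$ is large. Let $N_j=t_j-t_{j-1}$. The drop at time $t_j$ is
\[
\xi_j:=\eta_{t_j-1}-\eta_{t_j}\gtrsim cN_jt_j^{-a-1}~.
\]
Unrolling the recursion in Lemma~\ref{lem:schedule}(v) gives
\[
z_{t-1}=\sum_{j\ge2:\ t_j<t}\xi_j\prod_{s=t_j+1}^{t-1}(1-\omega_s)~.
\]
For $t$ in the window $I_j=(t_j,t_j+ht_j^a]$, the $j$th product is at least $(1-\omega_{t_j})^{ht_j^a}\ge1/e$. Also, $\lambda_t=\omega_tz_{t-1}/b_{t-1}\ge z_{t-1}/(2ch)$ for large $t$. All summands are nonnegative, so
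\[
\lambda_t^2\ge\sum_{j:\ t\in I_j}\frac{\xi_j^2}{(2ech)^2}~.
\]
Therefore each large $j\le j(T)$ makes a separate contribution to $\sum_{t\le T}\Gamma_t\lambda_t^2$ of at least
\[
\Gamma_{t_j}\frac{\lfloor ht_j^a\rfloor\xi_j^2}{(2ech)^2}
\gtrsim\frac{N_jt_j^{-a}}h\cdot\frac{N_j\Gamma_{t_j}}{t_j^2}
\gtrsim\frac{\tau_{j-1}}{Lch}\cdot\frac{N_j\Gamma_{t_j}}{t_j^2}
\gtrsim A\,N_j\Gamma_{t_j}\mu_{t_j}^2
\gtrsim A\,(\Sigma_{t_j}-\Sigma_{t_{j-1}})~.
\]
The second inequality uses $\tau_{j-1}\le2Lc\,t_j^{-a}N_j$. The last one uses $\Gamma_t\le\Gamma_{t_j}$ and $\mu_t\le2K^{1/a}\mu_{t_j}$ for $t_{j-1}<t\le t_j$. Summing over $j$ proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:stairs}(ii)]
Take $\zeta=0$ and $r=k+2-a$, so that $r>1=a+\nu$. Then $\Sigma_T$ is asymptotic to a constant times $T^{r-1}$, and $\limsup_TT/t_{j(T)}\le K^{1/a}$. Lemma~\ref{lem:drops} applies with $A=C_1/(2r^2)$. It bounds the left-hand side of \eqref{eq:ratio} from below by $c_4C_1K^{-(r-1)/a}/(2r^2)$. This exceeds $2K$ for a suitable $C_1(a,K,k)$, and Theorem~\ref{thm:lower} gives the claim.
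\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:extremal}]
Let $\zeta=(1-a)/3$.

\paragraph{Lower bound.}
Here $K=1$, $t_{j+1}-t_j\sim t_j^{1-\zeta}/\zeta$, and $\tau_j\sim Lt_j^{2\zeta}/(\sigma\zeta)$. Take $\mu_t=rt^{\zeta-1}$. Then Lemma~\ref{lem:drops} applies with $A=L/(2\sigma\zeta r^2)$.

Since $t\mu_t\to\infty$, we have $\Gamma_{t+1}\mu_{t+1}-\Gamma_t\mu_t\sim\Gamma_t\mu_t^2$, and so $\Sigma_T\sim\Gamma_T\mu_T$. Moreover, $T-t_{j(T)}\le(1+o(1))T^{1-\zeta}/\zeta$. It follows that $\liminf_T\Sigma_{t_{j(T)}}/\Sigma_T\ge e^{-r/\zeta}$.

Thus \eqref{eq:ratio} holds for a small enough $r>0$. As $\log\Gamma_t\sim rt^\zeta/\zeta$, Theorem~\ref{thm:lower} gives the claim with $c_1=r/(2\zeta)$.

\paragraph{Upper bound.}
Assume $f^*=0$, so that $\norm{\nabla f}^2\le2Lf$. Write $G_t=\norm{\nabla f(\bx_t)}$ and $\Psi_t=f(\bx_t)+t^{-2\zeta}\norm{\bx_t}^2$. From $\bx_{t+1}=(1-\delta_t)\bx_t-\eta_t\bg_t$, we get
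\begin{align*}
\E_tf(\bx_{t+1})&\le f(\bx_t)-\eta_tG_t^2+\delta_t\norm{\bx_t}G_t+L\delta_t^2\norm{\bx_t}^2+L\eta_t^2\E_t\norm{\bg_t}^2,\\
\E_t\norm{\bx_{t+1}}^2&\le\norm{\bx_t}^2+2\eta_t\norm{\bx_t}G_t+\eta_t^2\E_t\norm{\bg_t}^2~.
\end{align*}
We combine these using
\[
2t^{-2\zeta}\norm{\bx_t}G_t\le\tfrac12G_t^2+2t^{-2\zeta}\Psi_t,\qquad
\norm{\bx_t}G_t\le\sqrt{2L}\,t^\zeta\Psi_t,\qquad
\norm{\bx_t}^2\le t^{2\zeta}\Psi_t~.
\]
Once $(L+1)(1+\rho)\eta_t\le1/2$, the terms in $G_t^2$ have a nonpositive sum, and
\begin{align*}
\E_t\Psi_{t+1}&\le\big(1+\sqrt{2L}\,\delta_tt^\zeta+L\delta_t^2t^{2\zeta}+2\eta_tt^{-2\zeta}\big)\Psi_t+(L+1)\eta_t^2\sigma^2\\
&\le\exp\big(2\sqrt L\,\delta_tt^\zeta+2\eta_tt^{-2\zeta}\big)\Psi_t+(L+1)\eta_t^2\sigma^2~.
\end{align*}
We have $\sum_{s<t\le2s}\delta_t\le\log(\eta_s/\eta_{2s})=\cO(1)$, so $\sum_{t\le T}\delta_tt^\zeta=\cO(T^\zeta)$. Also, $\sum_{t\le T}\eta_tt^{-2\zeta}=\cO(T^{1-a-2\zeta})=\cO(T^\zeta)$. Unrolling the recursion gives $\E\Psi_T\le\exp(\cO(T^\zeta))$. Since $G_T^2\le2L\Psi_T$, the proof is complete.
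\end{proof}

\subsection{Additional Helper Lemmas}

\begin{lemma}\label{lem:average}
Let $v_t=(1-\omega_t)v_{t-1}+\omega_ty_t$, and suppose that $t^qy_t$ is bounded for some real $q$. For large $s$ and all $t>s$, the number $t^qv_t$ is a convex combination of $s^qv_s$ and of numbers $j^qy_j+o(1)$ with $s<j\le t$. The weight of $s^qv_s$ is at most $\exp(-\frac12\sum_{j=s+1}^t\omega_j)$. In particular,
\[
\liminf t^qy_t\le\liminf t^qv_t\le\limsup t^qv_t\le\limsup t^qy_t~.
\]
\end{lemma}

\begin{proof}
Define $\omega_t'$ by $1-\omega'_t=(1-\omega_t)(t/(t-1))^q$. Since $1/t=o(\omega_t)$, we have $\omega_t'\sim\omega_t$. So
\[
t^qv_t=(1-\omega_t')(t-1)^qv_{t-1}+\omega_t'\,(t^qy_t+o(1))~.
\]
Unroll this recursion and use $\sum_t\omega_t=\infty$.
\end{proof}

\begin{lemma}\label{lem:schedule}
Under Assumption~\ref{as:schedule}, the following hold.
\begin{enumerate}
\item[(i)] $b_t\ge\eta_t$, $\ 0\le D_t<1$, and $\lambda_t=\omega_tD_t$.
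\item[(ii)] $c/K\le\liminf t^ab_t\le\limsup t^ab_t\le c$, and $\liminf(1-D_t)\ge1/K$.
\item[(iii)] $(1-\lambda_t)(D_{t+1}-D_t)=(1-D_t)(\delta_t-\lambda_t)$. Moreover,
\[
|D_{t+1}-D_t|\le\delta_t+\lambda_t,\qquad|\lambda_{t+1}-\lambda_t|\le\omega_t(\delta_t+\lambda_t)+\lambda_t/t~.
\]
\item[(iv)] $\sum_t\lambda_t^2<\infty$. For large $s$ and all $t\ge s$, $\ \sum_{j=s}^{t-1}\lambda_j\ge a\log(t/s)-\log(2K)$.
\item[(v)] $z_t=(1-\omega_t)z_{t-1}+\omega_ty_t$, where $y_t=(\eta_{t-1}-\eta_t)/\omega_t$, and $\lambda_t=\omega_tz_{t-1}/b_{t-1}$. If $K=1$, then
\[
ty_t=(1+o(1))\,ch\,t\delta_t,\qquad t\lambda_t=(1+o(1))\frac{(t-1)z_{t-1}}{ch}~.
\]
If in addition $t\delta_t\to a$, then $tz_t\to ach$ and $t\lambda_t\to a$.
\end{enumerate}
\end{lemma}

\begin{proof}
Part (i) follows from \eqref{eq:filter} by induction, since $\eta_t$ is non-increasing. Part (ii) is Lemma~\ref{lem:average} with $q=a$.

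The identity in (iii) is a rearrangement of $1-D_{t+1}=(1-D_t)(1-\delta_t)/(1-\lambda_t)$. The first bound follows because $\lambda_t\le D_t$. For the second, write
\[
\lambda_{t+1}-\lambda_t=\omega_{t+1}(D_{t+1}-D_t)-\lambda_t(1-\omega_{t+1}/\omega_t)
\]
and use $1-1/t\le\omega_{t+1}/\omega_t\le1$.

For (iv), we have $\sum_{s<j\le2s}\lambda_j^2\le\omega_s\log(b_s/b_{2s})=\cO(s^{-a})$, which is summable over dyadic $s$. Hence $\sum_{j=s}^{t-1}\lambda_j=\log(b_{s-1}/b_{t-1})-o(1)$ as $s\to\infty$, uniformly in $t$. Now apply (ii).

The identities in (v) restate \eqref{eq:filter}. If $K=1$, then $\eta_{t-1}/\omega_t$ and $b_{t-1}/\omega_t$ both tend to $ch$, which gives the two asymptotic formulas. The last statement is Lemma~\ref{lem:average} with $q=1$.
\end{proof}

The last lemma uses the extension formula of \citet{AzagraLM18}. We include the proof because we also need the extension to be bounded below.

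\begin{lemma}\label{lem:extension}
Let $(\bx_t,F_t,\bg_t)_{t\ge1}$ satisfy \eqref{eq:whitney} for all $s,t$, and let $L\ge8M$. Suppose that $F_t-\norm{\bg_t}^2/(2L)\ge F_*$ for all $t$. Then there is an $L$-smooth function $f\ge F_*$ with $f(\bx_t)=F_t$ and $\nabla f(\bx_t)=\bg_t$ for all $t$.
\end{lemma}

\begin{proof}
Let $U_t^\pm(\bx)=F_t+\inn{\bg_t}{\bx-\bx_t}\pm\frac L2\norm{\bx-\bx_t}^2$. With $A=\norm{\bx-\bx_t}+\norm{\bx-\bx_s}$, we have
\[
U_t^+(\bx)-U_s^-(\bx)\ge R(s,t)+\inn{\bg_t-\bg_s}{\bx-\bx_t}+\frac L4A^2\ge\Big(\frac L4-2M\Big)A^2\ge0~.
\]
Put $U=\inf_tU_t^++\frac L2\norm{\cdot}^2$. Let $\widehat U$ be its convex envelope, and let $f=\widehat U-\frac L2\norm{\cdot}^2$.

The functions $U_s^-+\frac L2\norm{\cdot}^2$ and $F_*+\frac L2\norm{\cdot}^2$ are convex minorants of $U$. Therefore $f\ge F_*$ and $U_s^-\le f\le U_s^+$ for every $s$. This gives the required value and gradient at $\bx_s$.

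Each function in the infimum defining $U$ is a quadratic with Hessian $2LI$, so
\[
U(\bx+\by)+U(\bx-\by)\le2U(\bx)+2L\norm{\by}^2~.
\]
The value $\widehat U(\bx)$ is the infimum of $\sum_k\pi_kU(\bv_k)$ over finite convex combinations $\bx=\sum_k\pi_k\bv_k$. Shifting all the $\bv_k$ by $\pm\by$ shows that $\widehat U$ satisfies the same inequality. Since $\widehat U$ is finite and convex, $f$ is continuous and
\[
|f(\bx+\by)+f(\bx-\by)-2f(\bx)|\le L\norm{\by}^2~.
\]
Every mollification of $f$ then has Hessian between $-LI$ and $LI$. Passing to the limit shows that $f$ is differentiable with an $L$-Lipschitz gradient.
\end{proof}

\end{document}
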